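# The $S$-derivative estimate for vector equilibrium problems with conic constraints: rigidity and six exceptional ordering cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Zhao bounded the $S$-derivative of the solution mapping of a parametric vector equilibrium problem by the weak solutions of the linearized problem. One of their hypotheses forces the unperturbed feasible set to be a single point. We study how far their estimate extends to constraints that are conic at the reference point. We consider smooth bifunctions that vanish on the diagonal and have $m\ge3$ criteria with linearly independent gradients. For every closed, convex, pointed and solid ordering cone, we give a necessary and sufficient condition for the estimate to hold at all reference points under all conic constraints.

For product cones, including the Pareto cone, and for semidefinite cones of order at least three, the condition says that the problem locally has the same descent cones as a linear-fractional program with one denominator. We call an ordering cone exceptional if other problems also satisfy the condition. A polyhedral cone is exceptional exactly when it has $m+1$ extreme rays, any $m$ of which are linearly independent. For $m=3$ there are exactly six exceptional cones up to linear isomorphism. One is dual to the cone over the loop of a nodal cubic, and only three of the six occur for optimization problems.

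**MSC:** 49J53; 49K40; 90C29; 90C31; 52A20

**Keywords:** Parametric vector equilibrium problem; Solution mapping; $S$-derivative; Linear-fractional mapping; Ordering cone; Rigidity

## 1 Introduction

Sensitivity analysis asks how the solutions of a problem respond to a change in its data. With several criteria the solutions form a set, so the response is measured by a derivative of a set-valued mapping. One then tries to bound this derivative by the solutions of a linearized problem.

Tanino [1] obtained bounds of this kind for vector optimization with the contingent derivative, and Li and Li [2] treated weak vector equilibrium problems. Luc, Soleimani-damaneh and Zamani [3] and Bao and Cao [4] gave first- and second-order formulae for solution mappings under injectivity or error-bound hypotheses. All these derivatives are local. The $TP$-derivative of Shi [5], which Chuong [6] calls the $S$-derivative, is not: in the direction zero it records every solution of the unperturbed problem.

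Deng and Zhao [7, Corollary 5.2] gave an outer estimate for the $S$-derivative of the solution mapping of a vector equilibrium problem. They assume that the $S$-derivative of the constraint mapping is trivial in the direction zero, which makes the unperturbed feasible set a single point. Their Example 4.1, whose constraint mapping has a conic graph, already violates this assumption.

We ask which problems satisfy their estimate under all conic constraints. We assume smooth data and at least three criteria with independent gradients. Theorem 3.1 gives a criterion valid for every ordering cone. Theorems 4.1 and 4.2 show that for product cones, for semidefinite cones of order at least three, and for all polyhedral cones outside one explicit family, only problems that are locally linear-fractional qualify. Theorem 5.1 settles the case of three criteria with no regularity assumption on the boundary of the cone: exactly six cones allow further examples. We know of no earlier classification of this kind.

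The closest results in optimization describe pseudolinear functions [8] and pseudoaffine maps [9], both scalar notions. Geometrically, our criterion leads to sets whose hyperplane sections are projectively equivalent. For irreducible complex varieties this condition was studied by Beauville [10], L'vovsky [11] and Pardini [12]. Here algebraicity has to be proved, and most of the exceptional surfaces are reducible. The use of polynomial tangent fields to exploit equivalent sections comes from the work of Ivanov, Mamaev and Nordskova [13] on Banach's isometric subspace problem. The link between such fields and the singularities of a plane curve is that of du Plessis and Wall [14].

Section 2 contains the definitions and a first counterexample. Section 3 proves the criterion. Section 4 treats product, semidefinite and polyhedral cones, and Sect. 5 treats three criteria.

## 2 Preliminaries

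Let $P$, $X$, $Y$ be Euclidean spaces, with $n=\dim X$ and $m=\dim Y$. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior. Its dual is $C^*=\{\lambda\mid\langle\lambda,v\rangle\ge0\ \forall v\in C\}$. A *complementary pair* is a pair $(\lambda,v)\in(C^*\setminus\{0\})\times C$ with $\langle\lambda,v\rangle=0$. A cone is *ellipsoidal* if it is linearly isomorphic to a second-order cone.

**Definition 2.1** ([5, 6]) Let $H:P\to2^X$ and $\bar x\in H(\bar p)$. The $S$-derivative $D^SH(\bar p,\bar x)(p)$ consists of all $x$ for which there are $t_k>0$, $p_k\to\bar p$ and $x_k\in H(p_k)$ with $t_k(p_k-\bar p,x_k-\bar x)\to(p,x)$.

Constant sequences show that

$$H(\bar p)-\bar x\subset D^SH(\bar p,\bar x)(0).\tag{1}$$

We take $\bar p=0$ and make the following assumption throughout.

**(A)** The set $\Omega\subset X$ is nonempty, open and convex. The mapping $f:P\times\Omega\times\Omega\to Y$ is $C^\infty$ and $f(p,x,x)=0$. The operator $M(x):=\nabla_yf(0,x,x)$ is surjective for every $x\in\Omega$.

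For a constraint mapping $K:P\to2^\Omega$, the solution mapping is

$$E(p)=\{x\in K(p)\mid f(p,x,y)\notin-C\setminus\{0\}\ \ \forall y\in K(p)\}.$$

Vector optimization is the case $f(p,x,y)=h(p,y)-h(p,x)$. Every smooth field $M$ of surjective operators arises from the vector variational inequality $f(p,x,y)=M(x)(y-x)$.

Under (A) we have $\nabla f(0,\bar x,\bar x)(p,x,y)=M(\bar x)(y-x)$. With $T=D^SK(0,\bar x)$ and $\bar y=\bar x$, the estimate of [7, Corollary 5.2] therefore reads

$$D^SE(0,\bar x)(p)\subset\{x\in T(p)\mid M(\bar x)(y-x)\notin-\operatorname{int}C\ \ \forall y\in T(p)\}.\tag{2}$$

Its hypotheses include $T(0)=\{0\}$, which by (1) gives $K(0)=\{\bar x\}$. The next example shows that this hypothesis cannot simply be deleted.

**Example 2.1** Let $X=Y=\mathbb R^3$, $C=\mathbb R^3_+$, $K\equiv[0,4]^2\times\{0\}$ and $f(p,x,y)=M(x)(y-x)$, where

$$M(x)u=(u_1,\ u_2,\ u_3+su_1-(s+3)u_2),\qquad s=x_1-x_2+1.$$

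This is a monotone affine vector variational inequality. Put $I=\{0\}\times[0,4]\times\{0\}$. If $s>0$, the efficient set of $M(x)$ on $K$ is $I$. Indeed, lowering the first coordinate is an improvement, and the scalarization with weights $(1,s+3,1)$ is minimal on $I$. So $E(p)$ agrees with $I$ near $\bar x=0$.

On $\operatorname{gph}K$ near the origin, the image mapping and the gap function of [7] are $G(p,x)=M(x)(K-x)$ and $V(p,x)=M(x)(I-x)$. Thus $G$ has compact convex values, $V$ is Lipschitz, and $d(x,E(p))\le x_1\le d(0,V(p,x))$. Moreover $D^SV$ consists of minimal points of $D^SG$, so conditions (5)–(6) of [7] are vacuous. Hence the other hypotheses of the corollary hold relative to $\operatorname{gph}K$, where $V$ is defined.

The point $x^*=(1,3,0)$ is a solution, because $M(x^*)^\top(1,2,1)=(0,0,1)$. By (1), $x^*\in D^SE(0,0)(0)$. But $y=x^*-\frac15(5,1,0)\in T(0)$ and $M(0)(y-x^*)=-\frac15(5,1,1)$. So (2) fails.

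Some restriction on $K$ is needed even for linear problems: (2) fails for $f=y-x$ on a ball when $m\ge2$. We use constraints of the kind found in [7, Example 4.1].

**Definition 2.2** A *conic constraint at* $\bar x\in\Omega$ is a mapping $K(p)=(\bar x+T(p))\cap U$. Here $\operatorname{gph}T$ is a closed convex cone, $\operatorname{dom}T=P$, and $U$ is an open convex neighborhood of $\bar x$ with compact closure in $\Omega$. Clearly $D^SK(0,\bar x)=T$.

We say that $f$ has *property* (O) if (2) holds for all $p\in P$, all $\bar x\in\Omega$ and all conic constraints at $\bar x$ for which $\bar x\in E(0)$.

Put

$$C(x)=\{u\mid M(x)u\in C\},\qquad N(x)=M(x)^\top C^*=C(x)^*.$$

Thus $-C(x)$ is the cone of first-order descent directions at $x$.

**Definition 2.3** The problem is *linear-fractional at* $x_0$ if $C(x)=\{u\mid\nabla h(x)u\in C\}$ near $x_0$ for a mapping

$$h(x)=\frac{A(x-x_0)}{1-\langle g,x-x_0\rangle},$$

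with $A:X\to Y$ linear and $g\in X$. The cone $C$ is *rigid* if, for every $n\ge m$, every problem with (A) and (O) is linear-fractional at every point. Otherwise $C$ is *exceptional*.

Take $x_0=0$. Then $\nabla h(x)$ is a positive multiple of $A(I-xg^\top)^{-1}$. So the problem is linear-fractional at $0$ exactly when, for some $g$ and all $x$ near $0$,

$$C(x)=(I-xg^\top)C(0),\quad\text{equivalently}\quad N(x)=\{\xi\mid\xi-\langle\xi,x\rangle g\in N(0)\}.\tag{3}$$

## 3 $S$-derivative of the solution mapping under conic constraints

In this section we characterize property (O). Write $\partial_uM$ for the derivative of $M$ in the direction $u$. For a closed convex cone $D\subset Y$, consider two conditions.

$(\mathrm T_D)$ For every $x\in\Omega$, we have $\langle\lambda,\partial_uM(x)v\rangle=0$ whenever $\lambda\in D^*$, $M(x)v\in D$ and $\langle\lambda,M(x)u\rangle=\langle\lambda,M(x)v\rangle=0$.

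$(\mathrm H_D)$ If $x,y\in\Omega$, $\xi\in M(x)^\top D^*$ and $\langle\xi,y-x\rangle=0$, then $\xi\in M(y)^\top D^*$.

The following lemma is an invariance statement of Nagumo type.

**Lemma 3.1** *Condition $(\mathrm T_D)$ implies $(\mathrm H_D)$.*

*Proof* Put $u=y-x$, $M_t=M(x+tu)$ and $\delta(t)=d(\xi,M_t^\top D^*)^2$. The operators $M_t^\top$ are uniformly injective on $[0,1]$, so $\delta$ is continuous. Also $\delta(0)=0$.

Fix $t$. Let $\eta=M_t^\top\lambda$ be the projection of $\xi$ onto $M_t^\top D^*$, and put $v=\eta-\xi$. Then $M_tv\in D$ and $\langle\lambda,M_tv\rangle=0$. Keeping $\lambda$ fixed as $t$ varies, we see that the upper right derivative of $\delta$ is at most $2\langle\lambda,\partial_uM\,v\rangle$.

This number is zero if $\lambda=0$. Otherwise, since $\langle\eta,u\rangle=\langle v,u\rangle$, we can write

$$u=u_0+\frac{\langle v,u\rangle}{\|\eta\|^2}\eta,\qquad\langle\eta,u_0\rangle=0.$$

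By $(\mathrm T_D)$, $u_0$ contributes nothing. As $\|\lambda\|/\|\eta\|$ is bounded, the upper right derivative is at most $L\|v\|^2=L\delta(t)$, with $L$ independent of $t$. Gronwall's inequality gives $\delta(1)=0$. $\square$

**Theorem 3.1** *Assume (A) and $m\ge3$. The following statements are equivalent:*

- (i) *$f$ has property (O);*
- (ii) *estimate (2) holds at $p=0$ whenever $\bar x\in E(0)$ and $K$ is a conic constraint at $\bar x$ with $T$ constant and polyhedral;*
- (iii) *$(\mathrm T_C)$ holds;*
- (iv) *$(\mathrm H_C)$ holds.*

*They also imply $(\mathrm T_{\{0\}})$.*

*Proof* Clearly (i) implies (ii), and (iii) implies (iv) by Lemma 3.1.

*(iv) implies (i).* Let $x\in D^SE(0,\bar x)(p)$, with sequences as in Definition 2.1. Since $x_k\in E(p_k)$ and $U$ is open, the convex set $\nabla_yf(p_k,x_k,x_k)(\bar x+T(p_k)-x_k)$ misses $-\operatorname{int}C$. By separation there is a unit vector $\lambda_k\in C^*$ such that $x_k-\bar x$ minimizes the linear form $\xi_k=\nabla_yf(p_k,x_k,x_k)^\top\lambda_k$ on $T(p_k)$. By homogeneity, $t_k(x_k-\bar x)$ minimizes it on $T(t_kp_k)$.

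Along a subsequence, $x_k\to x^*\in\Omega$ and $\xi_k\to\xi\in N(x^*)\setminus\{0\}$. A mapping with convex graph and full domain is inner semicontinuous [15, Theorem 5.9]. Hence $x$ minimizes $\xi$ on $T(p)$, and $x^*-\bar x$ minimizes $\xi$ on the cone $T(0)$. The second fact gives $\langle\xi,x^*-\bar x\rangle=0$. By (iv), $\xi\in N(\bar x)\setminus\{0\}$, and the first fact then gives (2).

*(ii) implies (iii) when $n=m$.* Fix $x\in\Omega$ and $u$ with $M(x)u\notin C\cup(-C)$. We claim that

$$N(x)\cap u^\perp\subset N(x+tu)\quad\text{for all small }|t|.\tag{4}$$

Put $\bar x=x+tu$. If $t\ne0$ is small, then:

- $f(0,y,y')\notin-C$ for all distinct $y,y'\in[x,\bar x]$;
- $M(\bar x)u\notin C\cup(-C)$;
- $N(x)\cap(-N(\bar x))=\{0\}$.

Take $\xi\in\operatorname{int}N(x)\cap u^\perp$. Choose a polyhedral cone $T_0\subset\xi^\perp$ that contains $x-\bar x$ in its interior relative to $\xi^\perp$ and satisfies $M(\bar x)T_0\cap(-C)=\{0\}$. We also have $M(x)\xi^\perp\cap(-C)=\{0\}$.

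By differentiability, $f(0,\bar x,y)\notin-C$ for $y\in\bar x+T_0$ close to and different from $\bar x$. Likewise $f(0,x,y)\notin-C$ for $y\in\bar x+T_0$ close to and different from $x$. Together with the first property above, this shows that $\bar x$ and $x$ both solve the problem on $(\bar x+T_0)\cap U$, if $U$ is a sufficiently thin convex neighborhood of $[x,\bar x]$.

By (1), (ii) and the choice of $T_0$, the hyperplane $M(\bar x)\xi^\perp$ misses $\operatorname{int}C$. So $\xi$ or $-\xi$ belongs to $N(\bar x)$, and the third property excludes $-\xi$. Since $u^\perp$ meets $\operatorname{int}N(x)$, such $\xi$ are dense in $N(x)\cap u^\perp$. This proves (4).

Now let $\lambda\ne0$, $u$, $v$ be as in $(\mathrm T_C)$, with $M(x)u\notin C\cup(-C)$. By (4), the function

$$t\mapsto\langle M(x)^\top\lambda,\ M(x+tu)^{-1}M(x)v\rangle$$

is nonnegative near $0$ and vanishes at $0$. Its derivative there is $-\langle\lambda,\partial_uM(x)v\rangle$, which is therefore zero.

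Since $m\ge3$, the set $\lambda^\perp\setminus\{0\}$ is connected, so it is not covered by $C$ and $-C$. The vectors $u$ just treated thus form a nonempty open subset of $(M(x)^\top\lambda)^\perp$. Linearity in $u$ gives $(\mathrm T_C)$.

*(ii) implies (iii) and $(\mathrm T_{\{0\}})$ in general.* Write $M=M(x)$. Statement (ii) passes to the restriction of $f$ to a small ball in $x+Z$, for any complement $Z$ of $\ker M$. Hence the identity in $(\mathrm T_C)$ holds when $Mu$ and $Mv$ are linearly independent. By continuity in $u$, it holds whenever $Mv\ne0$.

Let $Mv=0$, and define $L:Y\to X$ by $\langle L\lambda,u\rangle=\langle\lambda,\partial_uM\,v\rangle$. For $\lambda\in\partial C^*\setminus\{0\}$, choose $v'$ with $0\ne Mv'\in C\cap\lambda^\perp$. Applying the identity to $v'$ and $v'+v$ gives $L\lambda\in\mathbb RM^\top\lambda$.

The set $\partial C^*\setminus\{0\}$ spans $Y$, so $L=M^\top R$ for an operator $R$, and this set consists of eigenvectors of $R$. The set is connected, so the eigenvalue is constant and $R$ is scalar. This proves $(\mathrm T_{\{0\}})$ and the remaining case of $(\mathrm T_C)$. $\square$

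**Remark 3.1** Formula (3) gives $(\mathrm H_C)$ near the point in question, and $(\mathrm T_C)$ is a pointwise condition. So for $m\ge3$, a problem that is linear-fractional at every point has property (O). For rigid cones the two statements are equivalent.

If $p\ne0$, then $t_k\to\infty$ and $x^*=\bar x$ in the proof above. Under conic constraints, (2) therefore always holds for $p\neq0$. The whole restriction comes from the direction in which the $S$-derivative differs from the contingent derivative.

The assumption $m\ge3$ cannot be removed.

**Example 3.1** Let $C=\mathbb R^2_+$ and $f=h(y)-h(x)$, where $h(x)=(x_1,x_2+\varphi(x_1))$ and $\varphi$ is any smooth function with $\varphi''>0$. Then $N(x)=\{\xi\mid\xi_2\ge0,\ \xi_1\ge\xi_2\varphi'(x_1)\}$, and $(\mathrm H_C)$ fails.

Nevertheless (O) holds. In the proof that (iv) implies (i), suppose that $\xi\notin N(\bar x)$. We may take $\xi_2=1$, and then $\varphi'(x_1^*)\le\xi_1<\varphi'(\bar x_1)$. So $u=x^*-\bar x\in T(0)$ has $u_1<0$, and

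$$M(\bar x)u=u_1\,(1,\ \varphi'(\bar x_1)-\xi_1)\in-\operatorname{int}C.$$

This contradicts $\bar x\in E(0)$.

## 4 Rigidity for product, semidefinite and polyhedral ordering cones

From now on $m\ge3$. We first remove the extra decision variables.

**Lemma 4.1** *Let $f$ have property (O), let $0\in\Omega$, and put $Z=(\ker M(0))^\perp$. The restriction of $f$ to a small ball in $Z$ has property (O). If this restriction is linear-fractional at $0$, so is $f$.*

*Proof* The first assertion follows from $(\mathrm T_C)$. By Theorem 3.1 and Lemma 3.1 with $D=\{0\}$,

$$\ker M(y)\subset\ker M(x)+\mathbb R(y-x)\qquad(x,y\in\Omega).\tag{5}$$

For small $z\in Z$, write $\ker M(z)=\{S(z)v+v\mid v\in Z^\perp\}$, with $S(z):Z^\perp\to Z$ linear and $S(0)=0$. By (5), $S(z)v-S(z')v\in\mathbb R(z-z')$. Taking first $z'=0$ and then linearly independent $z,z'$, we get $S(z)v=\langle b,v\rangle z$ for a fixed $b$.

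So the flats $z+\ker M(z)$ are, near $0$, the fibers of

$$r(z+v)=\frac{z}{1+\langle b,v\rangle}\qquad(z\in Z,\ v\in Z^\perp).$$

By (5) and $(\mathrm H_C)$, both $\ker M(x)$ and $C(x)$ are constant on each fiber. On $Z$, the operator $\nabla r(x)$ is a positive multiple of the identity. Therefore

$$C(x)=\{u\mid\nabla r(x)u\in C(r(x))\cap Z\}.$$

If $h$ represents the restriction as in Definition 2.3, then $h\circ r$ represents $f$. $\square$

We may thus assume $n=m$ and identify $X$ with $Y$. Condition $(\mathrm T_C)$ then says that, for every complementary pair $(\lambda,v)$,

$$\langle\lambda,\partial_uM(x)\,M(x)^{-1}v\rangle=c_x(v)\,\langle\lambda,M(x)u\rangle\qquad\forall u\in X,\tag{6}$$

with a scalar $c_x(v)$. This scalar does not depend on $\lambda$. Indeed, the nonzero elements of the convex cone $C^*\cap v^\perp$ are eigenvectors of a single operator, so they share an eigenvalue.

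Taking $M(x)u\in\operatorname{int}C$ in (6) shows that $c_x:\partial C\to\mathbb R$ is continuous, and linear on each face $C\cap\lambda^\perp$. We call $c_x$ *linear* if it is the restriction of one linear function on $Y$.

We also use the following fact: if a quadratic form $q\ne0$ vanishes on $\partial C$, then $C$ is ellipsoidal. To see this, note that $C$ is the closure of a union of components of $\{q\ne0\}$. Every component other than a nappe of a Lorentzian form contains a line or is symmetric about $0$. So $C$ is the closure of a single nappe.

**Proposition 4.1** *Let $n=m\ge3$ and let $f$ have property (O). If $C$ is not ellipsoidal and every $c_x$ is linear, then the problem is linear-fractional at every point.*

*Proof* By [16], the Lie algebra $\mathfrak g$ of the linear automorphism group of $C$ consists of the operators $R$ with $\langle\lambda,Rv\rangle=0$ for all complementary pairs.

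Define $\gamma(x)$ by $\langle\gamma(x),v\rangle=c_x(M(x)v)$. Evaluating (6) on a basis contained in $\partial C$ shows that $\gamma$ is smooth. By (6),

$$\partial_uM=\omega_uM+Mu\gamma^\top,\qquad\omega_u(x)\in\mathfrak g.$$

Put $\Pi u=\partial_u\gamma-\langle\gamma,u\rangle\gamma$. Equality of mixed derivatives gives

$$M\big(w(\Pi u)^\top-u(\Pi w)^\top\big)M^{-1}=\partial_w\omega_u-\partial_u\omega_w+[\omega_u,\omega_w]\in\mathfrak g.$$

It follows that $\Pi^\top v\in\mathbb R\xi$ whenever $0\ne\xi\in N(x)$, $v\in C(x)$ and $\langle\xi,v\rangle=0$. In particular $\langle\Pi v,v\rangle=0$ on $\partial C(x)$. Since $C$ is not ellipsoidal, $\Pi$ is skew-symmetric.

Take $e\in\operatorname{int}C(x)$ and a linear hyperplane $H$ with $e\in H\subset(\Pi e)^\perp$. For $v\in H\cap\partial C(x)$, write $\Pi^\top v=\kappa\xi$ as above. Pairing with $e$ gives $\kappa=0$. These vectors $v$ span $H$, so $\Pi$ has rank at most one. Being skew-symmetric, it is zero.

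Place the given point at $0$ and put $g=\gamma(0)$. Integrating $\Pi=0$ along rays gives $\gamma(x)=g/(1-\langle g,x\rangle)$. The field

$$M_1(x)=M(0)(I+x\gamma^\top)=M(0)(I-xg^\top)^{-1}$$

satisfies $\partial_uM_1=M_1u\gamma^\top$. Hence $R=MM_1^{-1}$ satisfies $\partial_uR=\omega_uR$ and $R(0)=I$. So $R(x)$ is an automorphism of $C$, and (3) follows. $\square$

**Theorem 4.1** *The following cones are rigid:*

- (i) *every product $C_1\times C_2$ with factors of positive dimension and $m\ge3$, in particular $\mathbb R^m_+$;*
- (ii) *the cone of real positive semidefinite $k\times k$ matrices, for $k\ge3$.*

*Proof* These cones have proper faces of dimension at least two, so they are not ellipsoidal. By Lemma 4.1 and Proposition 4.1, it suffices to show that a function $c$ on $\partial C$ that is linear on every face $C\cap\lambda^\perp$ is linear.

In case (i), $c$ is linear on $C_1\times\{0\}$ and on $\{0\}\times C_2$. A face containing $(v_1,v_2)$ also contains $(v_1,0)$ and $(0,v_2)$. So $c(v_1,v_2)=c(v_1,0)+c(0,v_2)$.

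In case (ii), put $\phi(a)=c(aa^\top)$. The matrices with range in a given plane form a proper exposed face, so $\phi$ is a quadratic form on every plane. Its polarization is then homogeneous in each variable, and additive by the parallelogram law. Thus $\phi(a)=\langle S,aa^\top\rangle$ for a symmetric matrix $S$. The spectral decomposition gives $c=\langle S,\cdot\rangle$ on $\partial C$. $\square$

**Theorem 4.2** *Let $m\ge3$. A polyhedral cone $C$ is exceptional if and only if it has exactly $m+1$ extreme rays and any $m$ of them are linearly independent.*

*Proof* Let $n=m$, let $f$ have property (O), and let the vectors $v_i$ generate the distinct extreme rays of $C$. The facet $C^*\cap v_i^\perp$ spans $v_i^\perp$, so (6) with $v=v_i$ holds for all $\lambda\in v_i^\perp$. By Lemma 3.1 with $D=\mathbb Rv_i$, the lines

$$x+\mathbb RM(x)^{-1}v_i\qquad(x\in\Omega)\tag{7}$$

are pairwise coplanar. They do not all lie in one plane, so they pass through a common projective point $[w_i]$, with $w_i\in X\times\mathbb R$. This point is not in $\Omega$, because the directions of the lines are continuous there.

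Put $B_x(u,s)=M(x)(u-sx)$. After a choice of sign for $w_i$, we have $B_xw_i=\tau_i(x)v_i$ with $\tau_i>0$. In particular the span of the $w_i$ has dimension $m$ or $m+1$.

Suppose that the dimension is $m$, and place any point of $\Omega$ at $0$. Then $B_0$ is injective on the span, so the span is the graph of a linear function $s=\langle g,u\rangle$. This gives (3).

Suppose that the dimension is $m+1$. Let $w_0,\dots,w_m$ be a basis, and write $(x,1)=\sum a_i(x)w_i$. The $a_i$ are linearly independent affine functions. The vectors $v_0,\dots,v_m$ span $Y$, so they satisfy a relation $\sum r_iv_i=0$ that is unique up to a factor. From $B_x(x,1)=0$ we get $a_i\tau_i=\rho r_i$, with $\rho(x)\ne0$. No $a_i$ vanishes identically, so all $r_i\ne0$. Hence any $m$ of $v_0,\dots,v_m$ are independent.

If there were a further generator $v_*$, with $w_*=\sum s_iw_i$, we would have

$$\sum_{i=0}^m\frac{s_ir_i}{a_i(x)}\,v_i\in\mathbb Rv_*\qquad(x\in\Omega).$$

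The functions $1/a_i$ are linearly independent, so $s_iv_i\in\mathbb Rv_*$ for each $i$. Then $w_*=0$, which is impossible. This proves necessity.

Conversely, let $C$ have the stated form, so that $\sum r_iv_i=0$ with all $r_i\ne0$. Let $a_0,\dots,a_m$ be the barycentric coordinates on an open simplex $\Omega$. Consider the optimization problem with objective

$$h(x)=\sum_{i=0}^mr_i\log a_i(x)\,v_i.$$

Then $M(x)(y-x)=\sum r_i\,\dfrac{a_i(y)}{a_i(x)}\,v_i$. For $\xi=M(x)^\top\lambda$, the affine function $\langle\xi,\cdot-x\rangle$ takes the value $\sigma_i=r_i\langle\lambda,v_i\rangle/a_i(x)$ at the $i$th vertex.

So $M(x)$ is invertible, and $\xi\in N(x)$ exactly when $r_i\sigma_i\ge0$ for all $i$. This condition depends only on the affine function, which proves $(\mathrm H_C)$.

The common points of the lines (7) are the vertices of the simplex. Under (3) they would lie in the projective hyperplane $s=\langle g,u\rangle$. Hence the problem is nowhere linear-fractional. $\square$

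## 5 Exceptional ordering cones for three criteria

In this section we find all exceptional cones in $\mathbb R^3$. A *boundary form* of $C^*$ is a generator $F\ne0$ of the ideal of polynomials vanishing on $\partial C^*$. A form is *conical* if its partial derivatives are linearly dependent, that is, if its projective zero set over $\mathbb C$ is a cone.

The first lemma produces examples in any dimension $n=m\ge3$.

**Lemma 5.1** *Let $F$ be a boundary form of $C^*$, and let $M(0)=I$. Suppose that*

$$F(M(x)^{-\top}\xi)=\rho(x)\,\widehat F(\xi,\langle\xi,x\rangle)\qquad(x\in\Omega),\tag{8}$$

*where $\rho(x)\ne0$ and $\widehat F$ is a form in $m+1$ variables with $\widehat F(\xi,0)=F(\xi)$. Then (O) holds. If $\widehat F$ is not conical, the problem is not linear-fractional at $0$.*

*Proof* Let $\xi\in N(x)$ and $\langle\xi,y-x\rangle=0$. If $\widehat F(\xi,\langle\xi,x\rangle)\ne0$, then by (8) the vector $M^{-\top}\xi$ never meets $\partial C^*$ along $[x,y]$. So $\xi\in N(y)$. The general case follows by approximating $\xi$ and $y$. Theorem 3.1 now gives (O).

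If (3) holds, then $\widehat F(\xi,\langle\xi,x\rangle)$ and $F(\xi-\langle\xi,x\rangle g)$ are both boundary forms of $N(x)$, so they are proportional. Restricting to $\xi\perp x$ shows that the factor is $1$ for generic $x$. Hence $\widehat F(\xi,s)=F(\xi-sg)$, which is conical. $\square$

The next two lemmas concern the following setting.

**(B)** We have $n=m=3$, property (O) holds, $0\in\Omega$, $M(0)=I$, and $c=c_0$ is not linear.

With $\Gamma(u,v)=\partial_uM(0)v$, identity (6) becomes

$$\langle\lambda,\Gamma(u,v)\rangle=c(v)\langle\lambda,u\rangle\tag{9}$$

for all complementary pairs $(\lambda,v)$ and all $u$.

We use the exactness of the Koszul complex in the following form. Let $Q(\lambda)$ be a homogeneous polynomial vector field on $\mathbb R^3$. If $\langle\lambda,Q\rangle=0$, then $Q=\lambda\times Q_1$ for a polynomial field $Q_1$. If $\lambda\times Q=0$, then $Q$ is a polynomial multiple of $\lambda$.

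Define quadratic vector fields $W_1,W_2,W_3$ by

$$\langle W_i(\lambda),v\rangle=\langle\lambda,\Gamma(\lambda\times e_i,v)\rangle.$$

They satisfy $\sum\lambda_iW_i=0$. Hence there is a quartic form $\Delta$ with

$$\big(\det(\lambda,W_2,W_3),\ \det(\lambda,W_3,W_1),\ \det(\lambda,W_1,W_2)\big)=\Delta(\lambda)\,\lambda.$$

**Lemma 5.2** *Under (B), the form $\Delta$ is nonzero and vanishes on $\partial C^*$.*

*Proof* For a complementary pair with $v\ne0$, the vectors $\lambda$ and $W_i(\lambda)$ lie in $v^\perp$ by (9). So $\Delta(\lambda)=0$.

Suppose that $\Delta\equiv0$. The matrix of cubic forms $\langle W_i,\lambda\times e_j\rangle$ then has rank at most one, and $\lambda$ annihilates it on both sides. By unique factorization and the Koszul property, it equals $(\lambda\times\alpha)(\lambda\times\beta)^\top$. Here one of $\alpha,\beta$ is a constant vector $a\ne0$, and the other is a linear field $R^\top\lambda$, possibly zero. Thus $\Gamma=\Gamma_0+\Gamma_1$, where

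$$\Gamma_0(u,v)=\langle a,u\rangle Rv\quad\text{or}\quad\Gamma_0(u,v)=\langle a,v\rangle Ru,$$

and $\Gamma_1(u,v)\in\operatorname{span}\{u,v\}$ for all $u,v$.

For $v\ne0$, the operator $\Gamma_1(\cdot,v)$ acts on $\mathbb R^3/\mathbb Rv$ as a scalar $\ell(v)$. So $\langle\lambda,\Gamma_1(u,v)\rangle=\ell(v)\langle\lambda,u\rangle$ whenever $v\perp\lambda$. The function $\ell$ is therefore linear on every plane, and hence linear. Put $\tilde c=c-\ell$. Then (9) holds for $\Gamma_0$ and $\tilde c$.

In the first case, $\tilde c(v)\ne0$ forces $\lambda\in\mathbb Ra$. So $\tilde c$ vanishes outside a single face. By continuity it vanishes on the extreme rays of that face, and then on the whole face. Thus $c=\ell$, contrary to (B).

In the second case, $\langle a,v\rangle R^\top\lambda=\tilde c(v)\lambda$. So $\tilde c=0$ on $\partial C\cap a^\perp$. On each component of $\partial C\setminus a^\perp$, the continuous quotient $\tilde c(v)/\langle a,v\rangle$ is an eigenvalue of $R^\top$, so it is constant.

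There is only one component unless $a^\perp$ meets $\operatorname{int}C$, in which case there are two. Neither of these two lies in a supporting plane, since such a plane would contain both rays of $\partial C\cap a^\perp$. The two eigenspaces therefore have dimension at least two, and so the eigenvalues coincide. In every case $\tilde c$ is a multiple of $\langle a,\cdot\rangle$, again contrary to (B). $\square$

Let $F$ be the product of the distinct real irreducible factors of $\Delta$ that vanish on infinitely many rays of $\partial C^*$. These factors are irreducible over $\mathbb C$, and $F$ is a boundary form of degree $d\le4$. Outside finitely many rays of $\partial C^*$, the vector $\nabla F(\lambda)$ is nonzero, and $(\lambda,\pm\nabla F(\lambda))$ is a complementary pair for one choice of sign. Let $J$ be the ideal generated by the partial derivatives of $F$.

**Lemma 5.3** *Under (B), identity (8) holds for a real form $\widehat F$ of degree $d$ that is not conical. Moreover, $F_1=\partial_s\widehat F(\cdot,0)$ satisfies $F_1\notin J$ and $\lambda_iF_1\in J$ for $i=1,2,3$.*

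*Proof* Put $\Phi(x,\xi)=F(\lambda)$, where $\lambda=M(x)^{-\top}\xi$. Then

$$\partial_u\Phi=-\langle\lambda,\partial_uM\,M^{-1}\nabla F(\lambda)\rangle.$$

By (6), $\xi\times\nabla_x\Phi$ vanishes on $\partial N(x)$, so it is divisible by $\Phi$ as a polynomial in $\xi$. Using the Koszul property twice, we get

$$\nabla_x\Phi=\Phi\,\beta(x)+\Phi_1(x,\xi)\,\xi,\tag{10}$$

where $\Phi_1$ is a form of degree $d-1$ in $\xi$. The pair $(\beta,\Phi_1)$ is the unique solution of a linear system with smooth coefficients, so it is smooth in $x$.

Take the curl of (10) and pair it with $\xi$. This gives $\Phi\,\langle\operatorname{curl}\beta,\xi\rangle=0$. So $\beta=\nabla\log\rho$ with $\rho(0)=1$, and $\Psi_0=\Phi/\rho$ satisfies $\nabla_x\Psi_0=\Psi_1\xi$. Taking curls repeatedly gives $\nabla_x\Psi_j=\Psi_{j+1}\xi$, where $\Psi_j$ has degree $d-j$ in $\xi$ and $\Psi_{d+1}=0$. Taylor's formula along $[0,x]$ now gives (8), with

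$$\widehat F(\xi,s)=\sum_{j=0}^d\Psi_j(0,\xi)\frac{s^j}{j!}.$$

At $x=0$, identity (10) shows that $\lambda_iF_1\in J$. It also shows that $c(\pm\nabla F(\lambda))=\mp F_1(\lambda)$ at the regular boundary points.

Suppose that $F_1\in J$, say $F_1=\langle b,\nabla F\rangle$. Then $c=-\langle b,\cdot\rangle$ on the normals at regular points. Every face $C\cap\lambda^\perp$ is generated by one-sided limits of such normals. So $c$ is linear, contrary to (B).

These normals span $\mathbb R^3$, so the partial derivatives of $F$ are linearly independent. Together with $F_1\notin J$, this shows that $\widehat F$ is not conical. $\square$

**Theorem 5.1** *A closed convex pointed cone $C\subset\mathbb R^3$ with nonempty interior is exceptional if and only if $C^*$ is linearly isomorphic to the closed cone generated by $\{(1,a,b)\mid(a,b)\in\Lambda\}$ for one of the six sets $\Lambda$ below. These six cones are pairwise nonisomorphic.*

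| Type | $\Lambda$ | $\widehat F(\xi,s)$, where $q=\xi_1\xi_3-\xi_2^2$ |
|---|---|---|
| 1 (disc) | $b\ge a^2$ | $q-s^2$ |
| 2 (square) | $-1\le a\le1,\ -1\le b\le1$ | $(\xi_1^2-\xi_2^2)(\xi_1-\xi_3)(\xi_1+\xi_3+s)$ |
| 3 (half-disc) | $a\ge0,\ b\ge a^2$ | $q\,(\xi_2+s)$ |
| 4 (inscribed sector) | $-1\le a\le1,\ b\ge a^2$ | $(q+s\xi_2)(\xi_1^2-\xi_2^2)$ |
| 5 (tangent sector) | $a\ge-1,\ b\ge\max\{a,0\}^2$ | $q\,\xi_3\,(\xi_1+\xi_2+s)$ |
| 6 (cubic loop) | $0\le a\le1,\ b^2\le a^2(1-a)$ | $\xi_1(\xi_2^2-\xi_3^2)-\xi_2^3+s\xi_2^2$ |

*Proof* *Step 1: the six cones are exceptional.* In each row, $F=\widehat F(\cdot,0)$ is a boundary form of $C^*$. For small $x$, the curve $\widehat F(\xi,\langle\xi,x\rangle)=0$ is, respectively:

1. a nonsingular conic with real points;
2. four real lines in general position;
3. a conic and a real secant;
4. a conic and two real secants that meet on it;
5. a conic, a real tangent, and a real secant that avoids the point of tangency;
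6. an irreducible cubic with a node whose tangents are real.

Each description defines a single real projective class. For types 3–5, this holds because the group of a conic is triply transitive on its real points. The six classes are distinct, so the cones are nonisomorphic.

The forms $\widehat F(\xi,\langle\xi,x\rangle)$ thus lie in the orbit of $F$ under linear substitutions and nonzero scalar factors. An orbit of a real algebraic action is an embedded submanifold, and the orbit mapping has smooth local sections. Hence (8) holds on a ball $\Omega$, with $M$ smooth and $M(0)=I$. Take $f=M(x)(y-x)$.

No $\widehat F$ in the table is conical. In types 1 and 4 it has a nondegenerate quadratic factor, and in type 2 it has four independent linear factors. In types 3 and 5, the only vertex $(0,0,0,1)$ of the surface $q=0$ is not on the plane given by the last factor. In type 6 the four partial derivatives are independent by inspection. By Lemma 5.1, the six cones are exceptional.

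*Step 2: reduction to a surface.* Let $C$ be exceptional and not of type 1. By Lemma 4.1, Proposition 4.1 and an affine change of $x$, we may assume (B). As $C^*$ is not ellipsoidal, $d$ is $3$ or $4$.

Let $\mathcal C=\{F=0\}\subset\mathbb{CP}^2$ and $\mathcal S=\{\widehat F=0\}\subset\mathbb{CP}^3$. Let $\Theta\subset\mathcal C$ be the projective image of $\partial C^*$. It is a closed convex curve in a real affine chart.

By Lemma 5.3, $\mathcal S$ is not a cone, and its sections by the planes $s=\langle\xi,x\rangle$, $x\in\Omega$, are projectively equivalent to $\mathcal C$. These planes are Zariski dense, so below a general plane can always be chosen among them. By Bertini's theorem, the irreducible components of $\mathcal S$ correspond to those of $\mathcal C$ and have the same degrees. We record four facts.

(a) *If $\mathcal C$ is reducible, each component meets the union of the others in at least two real points.* Indeed, each component contains infinitely many points of $\Theta$, and $\Theta$ stays connected when one point is removed.

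(b) *Suppose that a component of $\mathcal C$ of degree $k\ge3$ has a point of multiplicity $k-1$ with only one tangent. Then the corresponding component $\mathcal S'$ is a cone.*

By Bézout's theorem, this component of $\mathcal C$ has no other point of multiplicity $k-1$. A general plane section has the same multiplicity as $\mathcal S'$ at each of its points. So $\mathcal S'$ has multiplicity $k-1$ along a curve of degree one, say $z_1=z_2=0$. Its equation is then

$$z_3\,g_3(z_1,z_2)+z_4\,g_4(z_1,z_2)+g_0(z_1,z_2)=0.$$

For infinitely many ratios $z_3:z_4$, the binary form $z_3g_3+z_4g_4$ is a $(k-1)$st power of a linear form. A combination of two nonproportional such powers, with nonzero coefficients, has distinct roots. Hence $g_3$ and $g_4$ are linearly dependent, and $\mathcal S'$ is a cone.

(c) *If $d=4$, the sum $\mu$ of the Milnor numbers of $\mathcal C$ is at least $6$.*

By (9), $\langle W_i,\nabla F\rangle=\ell_iF$ for linear forms $\ell_i$. The quadratic fields $W_i'=W_i-\frac14\ell_i\lambda$ satisfy $\langle W_i',\nabla F\rangle=0$ and $\sum\lambda_iW_i'=0$. They have rank two, because $\Delta\ne0$. So every polynomial relation among them is a multiple of this one. With $s_j=\binom{j+2}2$, we get for large $j$

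$$\dim(\mathbb C[\lambda]/J)_j\ge s_j-3s_{j-3}+3s_{j-5}-s_{j-6}=6.$$

For large $j$, the left side is the sum of the Tjurina numbers of $\mathcal C$, which is at most $\mu$.

(d) *If $d=4$, then $F$ is not a polynomial in $z_1z_3$ and $z_2$ in any complex linear coordinates.*

Otherwise the linear field $L=z_1\partial_{z_1}-z_3\partial_{z_3}$ annihilates $F$. The quartic $\det(\lambda,L,W_i)$ then vanishes on $\mathcal C$, so it equals $\kappa_iF$ for a constant $\kappa_i$. From $\sum\lambda_iW_i=0$ we get $\kappa_i=0$ for all $i$. Hence $\Delta=0$, contrary to Lemma 5.2.

We shall also use Milnor's formula $\mu_o=2\delta_o-r_o+1$, where $r_o$ is the number of branches at $o$ [17, §10]. It shows that the union of two curves of degrees $d_1,d_2$, meeting in $k$ distinct points, has

$$\mu=\mu_1+\mu_2+2d_1d_2-k.\tag{11}$$

*Step 3: the case $d=3$.* Three planes form a cone, so $\mathcal C$ is not a union of lines. If $\mathcal C$ is a conic and a line, the line is a real secant by (a). Then $C^*$ is generated by an arc of the conic, which is type 3.

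Let $\mathcal C$ be irreducible. If it is smooth, $\mathbb C[\lambda]/J$ is a complete intersection of three quadrics, and by Macaulay's theorem its socle lies in degree three. This contradicts Lemma 5.3, since $F_1$ has degree two. A cusp is excluded by (b).

If $\mathcal C$ has a node with nonreal tangents, its real locus is a point together with a noncontractible circle. This cannot contain $\Theta$. So the tangents are real and $\Theta$ is the loop, which is type 6.

*Step 4: the case $d=4$.* Four lines give type 2. There are four other possibilities.

*An irreducible quartic.* The genus formula gives $\sum\delta_o\le3$. By (c), equality holds and every singular point has one branch. So the normalization is a bijection from a curve of genus zero, and the real locus is a circle, necessarily $\Theta$.

Since $\sum\delta_o$ is odd, some singular point is real. Its multiplicity is not two, for then both half-branches of the convex curve $\Theta$ would leave it in the same direction. So its multiplicity is three, which (b) excludes.

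*An irreducible cubic and a line.* By (a), (c) and (11), the cubic is cuspidal and meets the line in exactly two points. By (b), the cubic surface is a cone. A plane missing its vertex would cut it in a reduced cubic curve, and a general section would then show three intersection points. So the plane contains the vertex and $\mathcal S$ is a cone, a contradiction.

*Two conics.* By (a), (c) and (11), they meet in exactly two points. If both intersection multiplicities are two, the conics have equations $z_1z_3=z_2^2$ and $z_1z_3=\kappa z_2^2$, contrary to (d).

Otherwise the two quadric surfaces intersect in a cycle $3L+L'$, with distinct lines $L,L'$. On a smooth quadric this cycle would have bidegree $(2,2)$, which is impossible. So both quadrics are cones with vertex $L\cap L'$, again a contradiction.

*A conic and two lines.* Let the lines meet at $o$. Each line supports $\Theta$ along an edge whose endpoints are singular points of $\mathcal C$. By (a), each line is a real secant or a real tangent.

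If $o$ is on the conic, both lines are secants by (a). Then $\Theta$ consists of two edges from $o$ and the arc that joins their other endpoints and avoids $o$. By triple transitivity, we may take the arc to be $\{(1,a,a^2)\mid-1\le a\le1\}$ and $o=[0:0:1]$.

If $o$ is not on the conic, then $\mu$ is $5$ plus the number of tangent lines. By (c) and (d), exactly one line is tangent. The curve $\Theta$ runs along it from the point of tangency to $o$, then along the secant to the conic, and returns along an arc. This arc avoids the other point where the secant meets the conic. We may take it to be the closure of $\{(1,a,a^2)\mid a\ge0\}$, with $o=[1:-1:0]$.

In both cases $C^*$ is generated by the arc and one of the two rays over $o$. The tangent plane at an inner point of the arc supports $C^*$, and this selects $(0,0,1)$ and $(1,-1,0)$, respectively. We obtain types 4 and 5. $\square$

**Remark 5.1** Types 2–6 have corners, and all six types have algebraic boundary. So the exponential cone and the three-dimensional $\ell_r$-cones with $1<r<\infty$, $r\ne2$, are rigid. The construction for type 1 works in every dimension $m\ge3$, so all second-order cones in these dimensions are exceptional.

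Three of the six exceptions arise only from equilibrium problems that are not optimization problems.

**Corollary 5.1** *Let $m=3$. There is a vector optimization problem with (A) and (O) that fails to be linear-fractional at some point if and only if $C^*$ is of type 1, 2 or 3.*

*Proof* Type 2 is covered by the logarithmic objective in the proof of Theorem 4.2. For types 1 and 3, take

$$h(x)=\Big(x_1,\ x_2,\ \sqrt{1+2x_3+x_1^2-x_2^2}\Big)$$

near $0$. Then $\lambda=\nabla h(x)^{-\top}\xi=(\xi_1-\xi_3x_1,\ \xi_2+\xi_3x_2,\ \xi_3h_3(x))$, and

$$\lambda_1^2-\lambda_2^2-\lambda_3^2=\xi_1^2-\xi_2^2-\xi_3^2-2\xi_3\langle\xi,x\rangle.$$

The form $\xi_1^2-\xi_2^2-\xi_3^2-2\xi_3s$ is nondegenerate. So Lemma 5.1 applies to $C^*=\{\lambda_1\ge\|(\lambda_2,\lambda_3)\|\}$ and to its half $\lambda_3\ge0$.

Suppose that such a problem exists for type 4, 5 or 6. As before we may assume (B), and now $\Gamma$ is symmetric. Put $Q(v)=\Gamma(v,v)$. Let $\lambda(t)$ run along a regular curved arc of $\Theta$, with normal $v(t)$.

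By (9), $\langle\lambda,Q(v)\rangle=0$. Differentiating, and using (9) together with $\langle\lambda,\dot v\rangle=0$, gives $\langle\dot\lambda,Q(v)\rangle=0$. So the cubic field $v\times Q(v)$ vanishes on the dual curve of the arc.

In type 6 the dual curve is an irreducible quartic. Hence $Q(v)=\ell(v)v$ for a linear form $\ell$, and $\Delta=0$. This contradicts Lemma 5.2.

In types 4 and 5 the dual curve is a conic $q^\circ=0$. The Koszul property gives $Q(v)=q^\circ(v)w+\ell(v)v$ for a constant vector $w$. By polarization, each $W_i$ is divisible by $\langle\lambda,w\rangle$ modulo multiples of $\lambda$. So $\Delta$ is a multiple of $\langle\lambda,w\rangle^2$. But here $d=4$, and $\Delta$ is a nonzero constant multiple of the squarefree form $F$, a contradiction. $\square$

## 6 Conclusion

For smooth problems with at least three independent criteria, the outer $S$-derivative estimate of [7] holds under all conic constraints exactly when $(\mathrm H_C)$ holds. For the Pareto order, and for the other rigid cones found above, this confines the estimate to problems that are locally linear-fractional. For three criteria, exactly six ordering cones allow more, and three of them do so for optimization problems.

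We have not classified the nonpolyhedral exceptional cones in dimension $m\ge4$, and we have not treated points where the gradients of the criteria are dependent.
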